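# Small Passive Loads on a Matching-Controlled Converter: A Sharp Threshold between Convergence and Approximate Universality

Claude

*Autonomous unpublished manuscript*

*Matching control makes a DC/AC converter behave like a synchronous machine by tying the AC frequency to the DC voltage. The closed loop is passive and has frequency droop, and both properties are regarded as plug-and-play guarantees. We ask which long-term behaviors they allow when a small linear load is added to one balanced, averaged, islanded converter at an exponentially stable steady state.*

*The answer depends on one number: the sensitivity of frequency to load, multiplied by the largest slope of the added admittance as a function of frequency. Under any fixed bound below one, sufficiently small loads preserve convergence near the nominal point, and do so globally under the standard damping condition for matching control. Under any fixed bound above one, arbitrarily small banks of series RLC branches reproduce any smooth flow on a closed manifold, and the DC voltage displays any prescribed smooth output of that flow. This holds on an attracting invariant manifold, up to an arbitrarily small $C^1$ error, additional rotating angles, and rescaling of time and output. The threshold applies to every smooth balanced controller with nonzero droop. Controllers whose steady-state frequency is independent of the load need no slope condition.*

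## 1 Introduction

Grid-forming converters are taking over the tasks of synchronous machines. The matching controller of [1, 2] does so with a single integrator: the modulation angle advances at a rate proportional to the DC voltage, so the DC capacitor acts as a rotor. In [1], droop and passivity are presented as the properties that let such a converter be connected to unknown devices. Global stability is then proved for a resistive load under a damping condition.

The devices actually connected also store energy. This suggests a question in the opposite direction to matching. Instead of choosing a controller so that the converter imitates a machine, fix the controller and ask: **which dynamical systems can a passive load make the converter imitate?**

We study this question for small additions $\Delta(s)$ to the load admittance. Let $\gamma$ be the sensitivity of the steady-state frequency to that admittance. It never vanishes under matching control with a constant DC source. The deciding quantity is

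$$|\gamma|\,\sup_{\varpi\in\mathbb R}|\Delta'(j\varpi)|.$$

- If it is at most $\kappa<1$ and the load is small enough, solutions that remain near the nominal point converge. Under the damping condition of [1], all solutions converge (Theorem 4.1).
- If it is allowed to reach any $\kappa>1$, arbitrarily small RLC loads approximately realize every smooth flow on a closed manifold, on a slow time scale and with additional rotating angles (Theorem 5.1). Robust chaos is a special case (Corollary 6.1).

No finite amount of DC damping or virtual inertia removes the second alternative. The converter is fixed throughout, and only positive resistances, inductances and capacitances are chosen.

Section 2 sets up the model and Section 3 reviews earlier work. Sections 4 and 5 treat the two sides of the threshold. Section 6 specializes the results to the converter of [1].

## 2 Modeling of the converter and its load

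We identify the $\alpha\beta$ plane with $\mathbb C$ and work in the frame attached to the modulation angle $\theta$.

### 2.1 The converter under matching control

After a constant shift of $\theta$, the model of [1] with load conductance $g$ is

$$
\begin{aligned}
C_{dc}\dot v_{dc}&=i_{dc}-G_{dc}v_{dc}-\tfrac{\mu}{2}\operatorname{Re}i,\\
L\dot i&=-(R+j\omega L)i+\tfrac{\mu}{2}v_{dc}-v,\\
C\dot v&=-(g+j\omega C)v+i-w,\qquad \dot\theta=\omega=\eta v_{dc}.
\end{aligned}\tag{1}
$$

All parameters are positive, and $w$ is the current drawn by an additional load. Proportional and derivative control of the DC source only change $i_{dc}$, $G_{dc}$ and $C_{dc}$.

The damping condition of [1, Chapter 6], at a steady state with $w=0$, voltage $v_0$ and current $i_0$, is

$$\frac{C^2|v_0|^2}{4g}+\frac{L^2|i_0|^2}{4R}<\frac{G_{dc}}{\eta^2}.\tag{2}$$

Let $x$ be the deviation from this steady state and $\mathcal W(x)$ its quadratic stored energy. By [2, Theorem 3 and its proof], condition (2) gives, globally and for some $c>0$,

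$$\dot{\mathcal W}\le -c|x|^2+|x||w|.\tag{3}$$

### 2.2 A general converter and its droop

Our arguments apply to any smooth system

$$\dot x=F(x,w),\qquad \dot\theta=\omega(x,w),\tag{4}$$

whose terminal voltage in the stationary frame is $e^{j\theta}V(x)$ and whose additional load current is $e^{j\theta}w$. The filter, the controller and the nominal load are part of $F$. For a related description of grid-forming devices by their rotational symmetry, see [3].

**Assumption 2.1 (Nominal steady state).** $F(0,0)=0$, the matrix $F_x(0,0)$ is Hurwitz, $\omega_0:=\omega(0,0)>0$ and $V_0:=V(0)\ne0$.

This assumption is in force throughout. For (1), it follows from (2).

For a small constant admittance $y\in\mathbb C$, the equation $F(x,yV(x))=0$ has a unique small solution $\bar x(y)$. The corresponding frequency has an expansion

$$\Omega(y)=\omega_0+\operatorname{Re}(\gamma y)+O(|y|^2),$$

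which defines the **droop coefficient** $\gamma\in\mathbb C$. We call the converter **isochronous** if $\Omega$ is constant near $0$.

**Proposition 2.2 (Droop of matching control).** For (1), $\gamma\neq0$.

*Proof.* Steady states satisfy $i_{dc}=T(\omega,y)$, where

$$T(\omega,y)=\frac{\omega}{\eta}\left(G_{dc}+\frac{\mu^2}{4}\operatorname{Re}\frac{g+y+j\omega C}{1+(R+j\omega L)(g+y+j\omega C)}\right).$$

Differentiating $T(\Omega(y),y)=i_{dc}$ at $y=0$ gives

$$T_\omega(\omega_0,0)\,\gamma=-\frac{\mu^2\omega_0}{4\eta\,[1+(R+j\omega_0L)(g+j\omega_0C)]^2}\neq0.\qquad\square\tag{5}$$

### 2.3 The additional load

A **load** is a finite-dimensional, exponentially stable linear system, identical in the three phases, with real proper admittance $\Delta(s)$. Its size $\|\Delta\|_1$ is the total variation of its step response, that is, its peak-to-peak gain. Its slope is

$$\|\Delta'\|_\infty=\sup_{\varpi\in\mathbb R}|\Delta'(j\varpi)|.$$

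An **RLC bank** is a parallel connection of series branches,

$$\Delta(s)=\sum_{k=1}^N\frac1{R_k+L_ks+1/(C_ks)},\qquad R_k,L_k,C_k>0.$$

Such a load is passive. We express the load states in the rotating frame as well, so that the closed loop is autonomous and does not involve $\theta$.

## 3 Review of earlier work

### 3.1 Stability and instability with passive loads

Condition (2) adapts the shifted-energy argument of Caliskan and Tabuada [4]. It is extended in [2] to static admittances and synchronized current sources. A sixth-order machine feeding a resistor is treated in [5]. For a machine with an RL load, [6] finds up to three steady states and analyzes their stability. These results concern specific loads. They do not extend to all passive loads by interconnection, because a passive load need not be passive *relative to a steady state* in a frame whose speed varies.

It is classical that resonant loads can destabilize a source. The frequency derivative of the load appears in Kurokawa's small-signal theory of oscillators [7], and bifurcations caused by subsynchronous resonance are studied in [8]. Chaotic motion of permanent-magnet machines is described in [9]. To our knowledge, neither a sharp nonlinear threshold for general small loads nor a realization theorem for passive loads has been given.

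### 3.2 Realization of vector fields

The strategy of placing many eigenvalues near the imaginary axis and prescribing the reduced dynamics comes from work on parabolic equations by Poláčik [10]; see also Vakulenko [11]. Choi and LeBlanc [12] realize amplitude equations of multiple Hopf bifurcations in scalar delay equations. Tao [13] embeds flows in potential wells.

Those constructions choose a nonlinearity, spatially varying coefficients, or the couplings among many nonlinear units. Here there is one fixed nonlinear device, and the only freedom is a small passive linear one-port.

### 3.3 Invariant manifolds

A compact invariant $C^1$ manifold without boundary is **normally attracting** if, at each of its points, the linearized flow on the normal bundle has norm at most $Me^{-ct}\min\{1,\mathfrak m_t\}$ for $t\geq0$. Here $M,c>0$ are constants and $\mathfrak m_t$ is the smallest singular value of the linearized flow on the tangent space. Such a manifold attracts a neighborhood. We use three standard results.

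**(T1) Persistence [14, 15].** A normally attracting manifold persists under $C^1$-small perturbations of the vector field, or of its time-$T$ map. The new manifold is $C^1$-close and normally attracting, and it contains every compact invariant set in a fixed neighborhood.

**(T2) Slow manifolds [16].** Consider a smooth system $\dot p=f_1(p,q,\tau)$, $\tau\dot q=f_2(p,q,\tau)$. Suppose that $f_2(p,q_0(p),0)=0$, with $\partial_qf_2$ Hurwitz there, for $p$ near a compact set. For small $\tau>0$ there is a locally invariant graph $q=q_\tau(p)$ over that set. It attracts at a rate of order $1/\tau$, and $q_\tau\to q_0$ in $C^2$.

**(T3) Center manifolds [17].** Consider a smooth system in $(z,\tilde z)$ with an equilibrium at $0$ and linear part $\operatorname{diag}(A_c,A_s)$. Suppose that

$$\|e^{tA_c}\|\le e^{|t|/10}\quad(t\in\mathbb R),\qquad \|e^{tA_s}\|\le Me^{-t/2}\quad(t\ge0).$$

Then there is a locally invariant $C^2$ graph $\tilde z=\Psi(z)$ with $\Psi(0)=0$ and $D\Psi(0)=0$. Its radius and $C^2$ bound depend only on $M$ and on local $C^3$ bounds for the nonlinear terms. In particular, they do not depend on $\|A_s\|$, since the Lyapunov–Perron construction uses only the displayed bound.

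Suppose a manifold is normally attracting inside one of these graphs, and the contraction transverse to the graph also dominates its tangential rates. Then it is normally attracting in the whole space, because the normal linearization is block triangular.

## 4 Stability analysis below the threshold

**Theorem 4.1 (Convergence).** Fix $0<\kappa<1$. There are a neighborhood $\mathcal N$ of $(x,w)=(0,0)$ and $\delta_0>0$ with the following property. Let $\|\Delta\|_1\le\delta_0$, and suppose that either

- (a) $\gamma\ne0$ and $|\gamma|\,\|\Delta'\|_\infty\le\kappa$, or
- (b) the converter is isochronous.

Then exactly one steady state has $(x,w)\in\mathcal N$, and every solution along which $(x,w)$ eventually remains in $\mathcal N$ converges to it. This includes the solution obtained by connecting the de-energized load at $x=0$. For (1) under condition (2), it includes every solution.

*Proof.* Let $\mathcal N$ be a ball of small radius $r$, and take $\delta_0$ much smaller than $r$. Constants in $O(\cdot)$ depend only on the converter.

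On $\mathcal N$, the instantaneous admittance $y=w/V(x)$ is $O(r)$. Let $\ell$ be the Lipschitz constant of $\Omega$ on a disc of radius $O(r)$ containing these values and all $\Delta(j\varpi)$. Then $\ell=|\gamma|+O(r)$ in case (a), and $\ell=0$ in case (b). For small $r$, the map $\varpi\mapsto\Omega(\Delta(j\varpi))$ is therefore a contraction of $\mathbb R$. Its fixed point $\omega_*$ gives the unique steady state in $\mathcal N$. Put $y_*=\Delta(j\omega_*)$.

Consider a solution in $\mathcal N$ for $t\ge0$, and set

$$\phi=\theta-\omega_*t,\qquad \tilde v=e^{j\phi}V(x),\qquad \tilde w=e^{j\phi}w.$$

Write $\|\cdot\|$ for the $L^2(0,T)$ norm, and $\preceq$ for inequality up to an additive constant independent of $T$.

The system $\Delta(s+j\omega_*)$ maps $\tilde v$ to $\tilde w$, and hence $\dot{\tilde v}$ to $\dot{\tilde w}$. The stable system $(\Delta(s+j\omega_*)-y_*)/s$ maps $\dot{\tilde v}$ to $\tilde w-y_*\tilde v$. Thus

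$$\|\dot{\tilde w}\|\preceq r\|\dot{\tilde v}\|,\qquad \|\tilde w-y_*\tilde v\|\preceq\|\Delta'\|_\infty\|\dot{\tilde v}\|.\tag{6}$$

Differentiating (4) gives $\ddot x=F_x\dot x+F_w\dot w$. The matrices $F_x$ have a common strict quadratic Lyapunov function on $\mathcal N$, so $\|\dot x\|\preceq O(1)\|\dot w\|$. Moreover,

$$|\dot w|\le|\dot{\tilde w}|+r|\dot\phi|,\qquad |\dot{\tilde v}|\le|V||\dot\phi|+O(1)|\dot x|.$$

Combining these with the first inequality in (6), we obtain for small $r$

$$\|\dot x\|\preceq O(r)\|\dot\phi\|,\qquad \|\dot{\tilde v}\|\preceq(|V_0|+O(r))\|\dot\phi\|.\tag{7}$$

The map $x\mapsto F(x,yV(x))$ is a local diffeomorphism, uniformly for small $y$. Hence $|x-\bar x(y)|=O(|\dot x|)$ and $|\omega-\Omega(y)|=O(|\dot x|)$. Consequently,

$$|\dot\phi|\le \ell\,\frac{|\tilde w-y_*\tilde v|}{|V|}+O(1)|\dot x|.$$

Together with (6) and (7), this yields

$$\|\dot\phi\|\preceq\big[\ell\|\Delta'\|_\infty(1+O(r))+O(r)\big]\|\dot\phi\|.$$

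For small $r$ the bracket is less than one, uniformly over the admissible loads. Therefore $\dot\phi$, $\dot x$ and $y-y_*$ are square integrable. They are also uniformly continuous, because the whole state is bounded, so they tend to zero. It follows that $x\to\bar x(y_*)$ and $\omega\to\omega_*$. The state of the stable load then converges as well.

If $x(0)=0$ and the load starts at rest, then $|w|=O(\delta_0)$ as long as the solution is in $\mathcal N$. Exponential stability gives $|x|=O(\delta_0)$ on the same interval, so the solution never leaves $\mathcal N$.

Finally, consider (1) under (2). By (3), the map from $w$ to $x$ has finite peak-to-peak gain, up to a decaying transient. Also $|v|\le|v_0|+|x|$. For small $\delta_0$ every solution is therefore bounded, and

$$\limsup|x|\le O(1)\limsup|w|\le O(1)\|\Delta\|_1\big(|v_0|+\limsup|x|\big).$$

Thus

$$\limsup_{t\to\infty}|(x,w)|=O(\|\Delta\|_1),\tag{8}$$

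and every solution eventually remains in $\mathcal N$. $\square$

## 5 Matching of arbitrary dynamics above the threshold

Below, $C^1$ norms on $K\times\mathbb T^d$ refer to a fixed metric on $K$, the flat metric on $\mathbb T^d$, and operator norms of derivatives.

**Theorem 5.1 (Approximate universality).** Suppose $\gamma\ne0$. Let $K$ be a compact smooth manifold without boundary, $f$ a smooth vector field on $K$, and $h:K\to\mathbb R$ a smooth function. Fix $\kappa>1$ and $\varepsilon>0$.

There are integers $N,d$, constants $\kappa_1,\kappa_2>0$ and a vector $\bar\nu\in\mathbb R^d$ such that the following holds for every sufficiently small $\delta>0$. Some RLC bank with $N$ branches satisfies

$$\|\Delta\|_1\le\delta,\qquad |\gamma|\,\|\Delta'\|_\infty\le\kappa,$$

and gives the closed loop a normally attracting invariant manifold with global coordinates $(p,\beta)\in K\times\mathbb T^d$. On this manifold $|(x,w)|=O(\delta)$ and

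$$
\begin{aligned}
\dot p&=\kappa_1\delta\,\big(f(p)+\epsilon_1(p,\beta)\big),\\
\dot\beta&=\kappa_1\delta\,\big(\bar\nu+\epsilon_2(p,\beta)\big),\\
\omega&=\bar\omega+\kappa_2\delta\,\big(h(p)+\epsilon_3(p,\beta)\big),
\end{aligned}\tag{9}
$$

where $\bar\omega=\omega_0+O(\delta)$ is a constant and each $\|\epsilon_i\|_{C^1}<\varepsilon$.

The load will excite sidebands of the carrier, and the converter will mix them quadratically. We first build a universal network with the particular mixing coefficients that the converter provides. We then design an admittance that produces this network, and finally return to the full circuit.

### 5.1 A universal network of sidebands

Let $S=-S$ be a finite subset of $\mathbb Z^d\setminus\{0\}$, and let $S_0=S\cup\{0\}$. Choose $\nu\in\mathbb Z^d$ with $\nu\cdot m\ne0$ for all nonzero $m\in S_0+S_0+S_0$. Put

$$s_m=j\,\nu\cdot m,\qquad n_m=s_m\ \ (m\ne0),\qquad n_0=1.$$

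For indices in $S_0$, we then have $s_{m'}+s_{m''}=s_m$ exactly when $m'+m''=m$.

A **network** is a system $\dot z=G(z)$ in variables $z_{-m}=\bar z_m$, $m\in S_0$, of the form

$$\dot z_m=\lambda_mz_m+\frac{r_m}{2}\sum_{\substack{m',m''\in S\\ m'+m''=m}}(P_{m'}+P_{m''}-P_m)\,z_{m'}z_{m''}.\tag{10}$$

The sum runs over ordered pairs. The parameters are real and even in $m$, with $r_m\ne0$, $r_0>0$ and $P_0=0$. The **output** is $u=\sum_{m\in S_0}n_mz_m$. The field $G$ commutes with the torus action $z_m\mapsto e^{jm\cdot\vartheta}z_m$.

**Lemma 5.2.** Given $K,f,h,\varepsilon$, there are a network, a normally attracting manifold $\mathcal M_0$ of it, constants $\tau>0$ and $h_0$, and a smooth map $(p,\beta)$ from a torus-invariant neighborhood of $\mathcal M_0$ to $K\times\mathbb T^d$ such that:

1. the torus action fixes $p$ and translates $\beta$ by $\vartheta$;
2. $(p,\beta)$ restricts to a $C^1$ diffeomorphism of $\mathcal M_0$ onto $K\times\mathbb T^d$;
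3. in these coordinates, $G$ and $\tau u$ are within $\varepsilon/2$ of $(f,0)$ and $h+h_0$ in $C^1$.

*Proof. Step 1: amplitude equations.* Embed $K$ in $(0,\infty)^n$ so that the coordinates satisfy $\sum_lI_l=h+h_0$ on $K$. This is done by adding one coordinate to any embedding in a positive orthant, with $h_0$ large. Extend $f$ to a smooth field $\tilde f$ on the orthant with strong contraction along the fibers of a tubular neighborhood, so that $K$ is normally attracting.

The functions $(1+q\cdot I)^{-1}$, with $q\in(0,\infty)^n$, span a dense subspace of $C^1$ on any compact box in the orthant. Indeed, the closure of their span contains all their $q$-derivatives at $q=0$, and these are nonzero multiples of the monomials.

Approximating each $\tilde f_l/(2I_l)$ in this way gives a system

$$\dot I_l=2I_l\sum_{\alpha:\,l(\alpha)=l}\frac{\psi_\alpha}{1+q_\alpha\cdot I},\qquad \psi_\alpha\ne0,\quad q_\alpha\in(0,\infty)^n,\tag{11}$$

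with finitely many labels $\alpha$. By (T1), it has a normally attracting manifold $K'$ close to $K$. Let $p$ be the tubular projection onto $K$. For a sufficiently good approximation, the field on $K'$ and the function $\sum_lI_l$, expressed in the coordinate $p$, are within $\varepsilon/4$ of $f$ and $h+h_0$ in $C^1$.

*Step 2: the network.* Let $\mathbb Z^d$ have one basis vector $e_l$ for each coordinate and one basis vector $e_\alpha$ for each label. Let $S_0$ consist of the following indices and their negatives. Choose $\nu$ for this set; the parameters $\Gamma,\tau>0$ will be fixed afterwards.

| $m$ | $z_m$ | $P_m$ | $\lambda_m$ | $r_m$ |
|---|---|---|---|---|
| $e_l$ | $X_l$ | $2$ | $0$ | $1/(2\tau^2)$ |
| $e_\alpha$ | $\tau B_\alpha$ | $3$ | $\Gamma$ | $-\Gamma/(3\tau)$ |
| $2e_\alpha$ | $\tau D_\alpha$ | $3$ | $-1/\tau$ | $2/(3\tau^2)$ |
| $e_\alpha+e_{l(\alpha)}$ | $\tau U_\alpha$ | $1$ | $-1/\tau$ | $\psi_\alpha/(4\tau)$ |
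| $e_\alpha+e_{l(\alpha)}+e_l$ | $\tau W_{\alpha l}$ | $1$ | $-1/\tau$ | $-q_{\alpha l}/(\psi_\alpha\tau)$ |
| $0$ | $Q/\tau$ | $0$ | $-1/\tau$ | $1/(4\tau^2)$ |

We list the triples in $S$ with sum zero. Three vectors $\pm e_l$ cannot sum to zero, so some $e_\alpha$ occurs. Up to sign and order, its coefficients are $(2,-1,-1)$ or $(1,-1,0)$. In the first case all $e_l$-components must vanish. In the second case the third vector must be some $\pm e_l$. Hence the only interacting triples are

$$(B_\alpha,B_\alpha,D_\alpha),\qquad (X_{l(\alpha)},B_\alpha,U_\alpha),\qquad (X_l,U_\alpha,W_{\alpha l}).$$

The values of $P_m$ cancel the action of the second triple on $B_\alpha$, since $2+1-3=0$. They also cancel the action of the third triple on $X_l$, since $1+1-2=0$. Thus (10) becomes

$$
\begin{aligned}
\dot X_l&=\sum_{l(\alpha)=l}\bar B_\alpha U_\alpha,\\
\dot B_\alpha&=\Gamma(B_\alpha-\bar B_\alpha D_\alpha),\\
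\tau\dot D_\alpha&=-D_\alpha+B_\alpha^2,\\
\tau\dot U_\alpha&=-U_\alpha+\psi_\alpha\Big(X_{l(\alpha)}B_\alpha+\tfrac12\sum_l\bar X_lW_{\alpha l}\Big),\\
\tau\dot W_{\alpha l}&=-W_{\alpha l}-\frac{2q_{\alpha l}}{\psi_\alpha}X_lU_\alpha,\\
\tau\dot Q&=-Q+\sum_l|X_l|^2+O(\tau^2).
\end{aligned}
$$

*Step 3: reduction.* Put $I_l=|X_l|^2$. For frozen $X,B$ and $\tau=0$, the right-hand sides of the last four equations are affine, with eigenvalues among $-1$ and $-1\pm j\sqrt{q_\alpha\cdot I}$. At their zero,

$$D_\alpha=B_\alpha^2,\qquad U_\alpha=\frac{\psi_\alpha X_{l(\alpha)}B_\alpha}{1+q_\alpha\cdot I},\qquad Q=\sum_lI_l.$$

The reduced system is therefore

$$\dot X_l=X_l\sum_{l(\alpha)=l}\frac{\psi_\alpha|B_\alpha|^2}{1+q_\alpha\cdot I},\qquad \dot B_\alpha=\Gamma B_\alpha(1-|B_\alpha|^2).$$

Its angles $\beta=(\arg X_l,\arg B_\alpha)$ are constant, and it gives (11) when all $|B_\alpha|=1$. Fix $\Gamma$ so large that $\{I\in K',\ |B_\alpha|=1\}$ is normally attracting. Since $\tau u=Q+O(\tau)$, the lemma follows from (T2) and (T1) for small $\tau$. $\square$

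### 5.2 Design of the admittance

Fix the network of Lemma 5.2. Let $\Pi=\{\operatorname{Re}s\ge-1\}$. Let $\mathcal R$ be the space of strictly proper complex rational functions without poles in $\Pi$, with norm

$$\|Z\|_{\mathcal R}=\sup_\Pi|(sZ)'|.$$

Integration along the segment from $0$ to $s$ shows that $\sup_\Pi|Z|\le\|Z\|_{\mathcal R}$. RLC banks will correspond to the convex cone $\mathcal C$ of functions

$$Z(s)=\sum_{k=1}^N\frac{c_k}{a_k(s-a_k)},\qquad c_k>0,\quad\operatorname{Re}a_k<-1.\tag{12}$$

The next lemma explains why passivity places no restriction on the design.

**Lemma 5.3.** The cone $\mathcal C$ is dense in $\mathcal R$.

*Proof.* Otherwise, the Hahn–Banach theorem gives a nonzero continuous complex-linear functional $\mathcal L$ with $\operatorname{Re}\mathcal L\ge0$ on $\mathcal C$. Put $Z_a=1/(a(s-a))$. The function $\Theta(a)=\mathcal L(Z_a)$ is holomorphic on $\operatorname{Re}a<-1$ and has nonnegative real part.

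Since $(sZ_a)'=-(s-a)^{-2}$, we have $|\Theta(-1-t)|\le\|\mathcal L\|/t^2$. Harnack's inequality in a half-plane gives

$$\operatorname{Re}\Theta(-1-t)\ge t^{-1}\operatorname{Re}\Theta(-2),\qquad t\ge1.$$

Hence $\operatorname{Re}\Theta(-2)=0$. By the minimum principle $\Theta$ is constant, and by its decay it is zero. Differentiating $a\Theta(a)=0$ shows that $\mathcal L$ annihilates every $(s-a)^{-k}$. These functions span $\mathcal R$, a contradiction. $\square$

For $Z\in\mathcal R$, write $\gamma Z=Z_1+jZ_2$, where $Z_1,Z_2$ have real coefficients, and put $E=1+Z_2$.

**Lemma 5.4.** For every $\kappa>1$ there are $\Lambda>0$ and $Z\in\mathcal C$ with $|\gamma|\,\|Z\|_{\mathcal R}<\kappa$ such that:

1. the zeros of $E$ in $\Pi$ are exactly the $s_m$, $m\in S_0$, and $\Lambda E'(s_m)=1/(r_mn_m)$;
2. $Z_1(0)=Z_1'(0)=0$, and for $m\in S$,
$$\Lambda Z_1(s_m)=P_m/s_m,\qquad \Lambda Z_1'(s_m)=-P_m/s_m^2;$$
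3. with the poles in (12) fixed, the linear map $c\mapsto(Z_2(s_m))_{m\in S_0}$ is onto the conjugate-symmetric tuples.

*Proof.* We first ignore the requirement $Z\in\mathcal C$. For $\Lambda\ge3$, set

$$E^\circ(s)=\frac{s+2}{s+\Lambda}\,\Xi(s),\qquad \Xi(s)=(1+H(s))^{N_0}\prod_{m\in S_0}\frac{s-s_m}{s+2}.$$

The derivative conditions in item 1 take the form

$$(1+H(s_m))^{N_0}=t_m(1+s_m/\Lambda).$$

The numbers $t_m$ are nonzero, conjugate-symmetric and independent of $\Lambda$ and $N_0$. Also $t_0>0$, because $r_0>0$.

Take conjugate-symmetric $N_0$-th roots near $1$, and interpolate by a function $H$ with a real numerator of degree less than $|S_0|$ and denominator $(s+2)^{|S_0|}$. For a fixed large $N_0$, we have $\sup_\Pi|H|<1$ for all $\Lambda\ge3$, with bounded coefficients. Thus $E^\circ$ satisfies item 1.

By Hermite interpolation, item 2 is satisfied by a function $Z_1^\circ$ equal to $1/\Lambda$ times a fixed real element of $\mathcal R$. Put

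$$Z^\circ=\gamma^{-1}\big(Z_1^\circ+j(E^\circ-1)\big).$$

To estimate its norm, write

$$s(E^\circ-1)=(2-\Lambda)\frac{s}{s+\Lambda}+\frac{s+2}{s+\Lambda}\,s(\Xi-1).$$

On $\Pi$, the derivative of the first term has modulus at most $\Lambda(\Lambda-2)/(\Lambda-1)^2<1$. The function $s(\Xi-1)$ is bounded and has derivative $O(|s+2|^{-2})$, uniformly in $\Lambda$. The derivative of the second term is therefore $O(1/\Lambda)$. Hence

$$|\gamma|\,\|Z^\circ\|_{\mathcal R}\le1+O(1/\Lambda).$$

Fix $\Lambda$ so that this is less than $\kappa$.

We pass to $\mathcal C$ by the classical argument for simultaneous approximation and interpolation [18]. Let $\mathcal D:\mathcal R\to\mathbb R^M$ record the independent real components of the values and first derivatives of $Z_1,Z_2$ at the $s_m$. This map is continuous, real-linear and onto.

In any ball around $Z^\circ$, choose $M+1$ functions whose images form a simplex with $\mathcal DZ^\circ$ in its interior. By Lemma 5.3, we may take them in $\mathcal C$. A convex combination with positive weights then gives $Z\in\mathcal C$, in the same ball, with $\mathcal DZ=\mathcal DZ^\circ$.

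For a small enough ball the norm bound persists, and Rouché's theorem excludes further zeros of $E$ in $\Pi$. Finally, the image of $c\mapsto\mathcal DZ$ contains the simplex, which proves item 3. $\square$

### 5.3 The reduced model

For the function $Z$ of Lemma 5.4, consider

$$\zeta_k'=a_k\zeta_k+ju\,(a_k^{-1}-\zeta_k),\qquad u=\operatorname{Re}\Big(\gamma\sum_kc_k\zeta_k\Big).\tag{13}$$

**Lemma 5.5.** The linearization of (13) at $0$ has the simple eigenvalues $s_m$, $m\in S_0$. All its other eigenvalues have real part less than $-1$. The critical eigenspace has coordinates $z_m$ in which $u=\sum n_mz_m$ and the resonant quadratic terms are exactly those of (10).

*Proof.* Regard (13) as a real system

$$\zeta'=A\zeta+(\mathsf c\zeta)\,J(b-\zeta),$$

where $J$ represents multiplication by $j$, $b=(a_k^{-1})_k$ and $\mathsf c\zeta=u$. The matrices $A$ and $J$ commute. For real $s$, and hence as identities of rational functions after complexification,

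$$\mathsf c(s-A)^{-1}b=Z_1(s),\qquad \mathsf c(s-A)^{-1}Jb=-Z_2(s).$$

The characteristic polynomial is $\det(s-A)E(s)$, which proves the spectral claims. Dual right and left eigenvectors are

$$\mathsf v_m=(s_m-A)^{-1}Jb,\qquad \mathsf l_m=\frac{\mathsf c(s_m-A)^{-1}}{E'(s_m)},$$

and $\mathsf c\mathsf v_m=1$.

Put $\zeta=\sum u_m\mathsf v_m$. By the resolvent identity, the ordered pair $(m',m'')$ contributes

$$-\frac{Z_1[s_m,s_{m'}]}{E'(s_m)}\,u_{m'}u_{m''}$$

to $u_m'$. Here brackets denote a divided difference, equal to the derivative when the arguments coincide.

If $m'+m''=m$ with $m',m''\ne0$, item 2 of Lemma 5.4 gives

$$-Z_1[s_m,s_{m'}]-Z_1[s_m,s_{m''}]=\frac{P_{m'}+P_{m''}-P_m}{\Lambda s_{m'}s_{m''}}.$$

The remaining resonant terms are $u_0u_m$ and $u_0^2$. Their coefficients vanish, because $Z_1'(s_m)+Z_1(s_m)/s_m=0$ for $m\neq0$ and $Z_1(0)=Z_1'(0)=0$. Substituting $u_m=n_mz_m$ and using item 1 gives the quadratic terms of (10). $\square$

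### 5.4 The full circuit: proof of Theorem 5.1

Let $c^0$ be the coefficient vector from Lemma 5.4. We keep the poles $a_k$ fixed and let $c$ vary near $c^0$.

*Step 1: the load.* For small $\sigma>0$ and a frequency $\omega_*$ near $\omega_0$, set

$$\hat a_k=j\omega_*+\sigma a_k,\qquad L_k=\frac1{2\sigma^2c_k},\qquad R_k=-2L_k\operatorname{Re}\hat a_k,\qquad C_k=\frac1{L_k|\hat a_k|^2}.$$

These component values are positive, and

$$\Delta(s)=\sigma^2\sum_kc_k\left(\frac{\varphi_k}{s-\hat a_k}+\frac{\bar\varphi_k}{s-\overline{\hat a_k}}\right),\qquad \varphi_k=\frac{2\hat a_k}{\hat a_k-\overline{\hat a_k}}=1+O(\sigma).\tag{14}$$

The value $\Delta(j\omega_*)$ extends smoothly to $\sigma=0$, where it vanishes. The implicit function theorem therefore lets us choose $\omega_*(\sigma,c)$ so that $\omega_*=\Omega(\Delta(j\omega_*))$. The closed loop then has a steady state with frequency $\omega_*$, converter state $x_*=O(\sigma)$ and voltage $V_*$.

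For $\varpi\geq0$, formula (14) gives, uniformly in $\varpi$,

$$\Delta'(j\varpi)=-\sum_k\frac{c_k}{(j(\varpi-\omega_*)/\sigma-a_k)^2}+O(\sigma).$$

The sum, with its sign, is $(sZ)'$ evaluated at an imaginary point. Negative frequencies follow by conjugation. Integrating the impulse response of (14) bounds the size. Thus, for small $\sigma$ and $c$ near $c^0$,

$$|\gamma|\,\|\Delta'\|_\infty\le\kappa,\qquad \|\Delta\|_1\le3\sigma\sum_kc_k^0.\tag{15}$$

*Step 2: separation of time scales.* In the rotating frame the branches have modal coordinates satisfying

$$\dot\xi_k=(\hat a_k-j\omega)\xi_k+\sigma V,\qquad \dot\chi_k=(\overline{\hat a_k}-j\omega)\chi_k+V,$$

$$w=\sum_kc_k(\sigma\varphi_k\xi_k+\sigma^2\bar\varphi_k\chi_k).$$

Move the steady state to the origin by writing

$$\xi_k=V_*(\zeta_k-a_k^{-1}),\qquad \chi=\chi_*+\hat\chi,\qquad x=x_*+\sigma\Big(\hat x+D\bar x(0)\sum_kc_k\zeta_k\Big).$$

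The resulting equations are smooth in the state and in $(\sigma,c)$ up to $\sigma=0$. They read

$$
\begin{aligned}
\dot{\hat x}&=F_x(0,0)\hat x+O(\sigma),\\
\dot{\hat\chi}&=-2j\omega_0\hat\chi+O(\sigma),\\
\dot\zeta_k&=\sigma\big[a_k\zeta_k+j\hat u(a_k^{-1}-\zeta_k)+O(\sigma)\big],
\end{aligned}\tag{16}
$$

where

$$\hat u:=\frac{\omega-\omega_*}{\sigma}=\operatorname{Re}\Big(\gamma\sum_kc_k\zeta_k\Big)+\omega_x(0,0)\hat x+O(\sigma).\tag{17}$$

At $\sigma=0$ the Jacobian has three diagonal blocks with disjoint spectra. It can therefore be block-diagonalized by a smooth similarity $I+O(\sigma)$, which changes the diagonal blocks by $O(\sigma^2)$.

Pass to the time $t'=\sigma t$. The nonlinear terms have bounded derivatives of every fixed order, uniformly in $\sigma$. The three linear blocks are as follows.

- The converter block is $\sigma^{-1}(F_x(0,0)+O(\sigma))$.
- The $\hat\chi$ block is $\operatorname{diag}(-2j\omega_*/\sigma+\bar a_k)+O(\sigma)$, since $\chi$ enters $w$ only at order $\sigma^2$. Its large part is skew-adjoint.
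- The $\zeta$ block is the linearization of (13), up to $O(\sigma)$.

Split the last block into its critical and stable parts, smoothly in $(\sigma,c)$. By Lemma 5.5, all noncritical blocks together satisfy $\|e^{t'A_s}\|\le Me^{-t'/2}$, with $M$ independent of $\sigma$ and $c$.

*Step 3: placement of the critical eigenvalues.* At $(\sigma,c)=(0,c^0)$, a variation of $c$ moves $s_m$ by $-dZ_2(s_m)/E'(s_m)$. By item 3 of Lemma 5.4 and the implicit function theorem, for small $\rho,\sigma$ we can choose $c=c^0+O(\rho+\sigma)$ so that the critical eigenvalues are exactly

$$s_m+\rho\lambda_m,\qquad m\in S_0.$$

*Step 4: reduction to the network.* Apply (T3), whose bounds are uniform in $\rho$ and $\sigma$. Use critical eigencoordinates that agree with those of Lemma 5.5 at $\rho=\sigma=0$. By (16) and (17), the quadratic terms on the center manifold differ by $O(\rho+\sigma)$ from those of (13).

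A fixed near-identity quadratic change of coordinates removes the nonresonant terms of the limiting system. Replace $z$ by $\rho z$ and use the time $\rho\sigma t$. By Lemma 5.5, we obtain

$$\dot z=\rho^{-1}\Sigma z+G(z)+O(\rho+\sigma),\qquad \frac{\omega-\omega_*}{\rho\sigma}=\sum_mn_mz_m+O(\rho+\sigma),\tag{18}$$

where $\Sigma=\operatorname{diag}(s_m)$. Both error bounds hold in $C^1$ on any fixed ball.

Take $1/\rho$ to be a positive integer. The flow of $\rho^{-1}\Sigma$ is isometric, commutes with $G$, and equals the identity at time $2\pi$. Passing to the frame rotating with this flow shows that the time-$2\pi$ map of (18) is $O(\rho+\sigma)$-close in $C^1$ to that of $G$ near $\mathcal M_0$.

By (T1), this map has a normally attracting manifold $\mathcal M$ that tends to $\mathcal M_0$ in $C^1$ as $\rho,\sigma\to0$. A short-time image of $\mathcal M$ under the flow is another compact invariant set of the map in the same neighborhood. Hence $\mathcal M$ is invariant under the flow.

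In the time $t'$, the tangential rates on $\mathcal M$ are $O(\rho)$. The linearization transverse to the center manifold is $A_s+O(\rho)$, so it contracts at rate at least $1/4$. Thus $\mathcal M$ is normally attracting in the full closed loop.

*Step 5: conclusion.* Use the map $(p,\beta)$ of Lemma 5.2 as coordinates on $\mathcal M$. Its derivative sends $\rho^{-1}\Sigma z$ exactly to $(0,\nu/\rho)$, so the large term in (18) creates no error.

Fix $\rho$ small enough that (15) holds and all further errors are less than $\varepsilon/2$ for every sufficiently small $\sigma$. Put $\sigma=\delta/(3\sum_kc_k^0)$. Then (9) holds with

$$\kappa_1\delta=\rho\sigma,\qquad \kappa_2\delta=\rho\sigma/\tau,\qquad \bar\nu=\nu/\rho,\qquad \bar\omega=\omega_*+\rho\sigma h_0/\tau.$$

The coordinates of Step 2 give $|(x,w)|=O(\delta)$ on $\mathcal M$. $\square$

*Summary.* The poles and residues of the load fix the growth rates and couplings of the sidebands. The only property of the converter's nonlinearity that is used is that a change of frequency rotates its frame relative to the load.

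## 6 Case study: the matching-controlled converter

By Proposition 2.2, Theorem 5.1 applies to (1) at every exponentially stable nominal steady state. Since $v_{dc}=\omega/\eta$, the prescribed output appears directly in the DC voltage. Under (2), estimate (8) shows that its size has the largest possible order in $\delta$.

**Corollary 6.1 (From global convergence to robust chaos).** Consider (1) under condition (2).

1. For each $0<\kappa<1$, every sufficiently small load with $|\gamma|\,\|\Delta'\|_\infty\le\kappa$ makes all solutions converge to one steady state.
2. For each $\kappa>1$, there are arbitrarily small RLC banks with $|\gamma|\,\|\Delta'\|_\infty\le\kappa$ for which the closed loop has an attracting compact invariant manifold on which every orbit has a positive upper Lyapunov exponent. Such a manifold persists under sufficiently small changes of the balanced component values.

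*Proof.* Item 1 is Theorem 4.1.

For item 2, let $(K,f)$ be the suspension of the torus automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. It has a smooth global frame in which the variational equation has matrix $\operatorname{diag}(\lambda,-\lambda,0)$, with $\lambda>0$. Add the standard frame of $\mathbb T^d$. In the time $\kappa_1\delta t$, the variational equation of (9) becomes

$$\dot y=\big[\operatorname{diag}(\lambda,-\lambda,0,\dots,0)+\mathcal E(t)\big]y.$$

Here $\|\mathcal E\|=O(\varepsilon)$, with a constant depending only on $K$ and its frame. Choose $\varepsilon$ so that $\|\mathcal E\|\le\lambda/4$.

Let $\mathcal Q=y_1^2-\sum_{i>1}y_i^2$. Wherever $\mathcal Q>0$,

$$\dot{\mathcal Q}\ge2\lambda y_1^2-\tfrac\lambda2|y|^2\ge\lambda\mathcal Q.$$

Every orbit thus has an exponentially growing tangent vector. The coordinates $(p,\beta)$ are restrictions of smooth functions on the phase space, so the strict error bounds in (9) persist by (T1). $\square$

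**Remark 6.2 (Size of the threshold).** Take the parameters of [1]: $i_{dc}=100$ A, $G_{dc}=0.1$ S, $\mu=0.33$, $\eta=0.3142$ rad/(V s), $R=0.1\ \Omega$, $L=0.5$ mH and $C=10\ \mu$F. With $g=0.01$ S, condition (2) holds and (5) gives $|\gamma|\approx85$ rad/(s·S).

A single branch tuned to $\omega_0$ has slope $2L_k/R_k^2$ there. For $R_k=100\ \Omega$, this slope reaches $1/|\gamma|$ at a quality factor of about $180$. This only indicates the scale of the threshold; it is not an example of the chaotic load.

**Remark 6.3 (High-level control).** Proportional and derivative control of the DC source leave $\gamma\neq0$. In contrast, the PID controller and the frequency-tracking law for $\eta$ in [1, Chapter 7] force the steady-state frequency to equal its reference. Whenever their nominal steady state satisfies Assumption 2.1, Theorem 4.1(b) gives convergence near that state for all sufficiently small loads, however sharp their resonances.

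## 7 Conclusion and outlook

Passivity and small size of an added load do not limit the complexity of the slow dynamics of a converter with droop. The missing condition concerns the slope of the admittance, and its sharp constant is $1/|\gamma|$. Below this value small loads preserve convergence. Arbitrarily close above it, RLC banks approximately realize every smooth flow on a closed manifold in the sense of Theorem 5.1.

The realization theorem is an existence result. Its loads have quality factors of order $1/\delta$, and we have not estimated the number of branches, the component tolerances, or the constants $\kappa_1,\kappa_2$. The borderline case $|\gamma|\,\|\Delta'\|_\infty=1$ is not decided here. It also remains to determine whether the auxiliary angles can be removed, and what replaces the threshold when several converters share the load.
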